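# One Extra Option Suffices: Joint Recommendations and Prices in Low-Rank Markets with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that recommends items of limited capacity can also post prices and let users choose. Erginbas, Phade and Ramchandran (2022) proposed this mechanism for markets with unknown low-rank preferences, analyzed the case in which users have no choice, and left the general case open. We study it for users who buy the best items on their lists, with offers made one after another. It suffices to show each user one item more than she can consume. For $N$ unit-demand users, $M$ items and rank $R$, we obtain total welfare regret and instability $\widetilde O(\sqrt{NM(N+M)R^3})$, polylogarithmic in the horizon. The policy observes only purchases, needs no incoherence assumption, and allows capacities and demands to change adversarially. With $n$ users, $n$ items and logarithmic rank, the rate is $\widetilde O(n^{3/2})$, and we prove a matching lower bound. Without the extra item, or without low rank, the regret is $\Omega(n^2)$. The main tool is a new property of low-rank matrices. Under any prior on $n\times n$ matrices of fixed rank, predictions made with confidence $1-\delta$ are refuted only $\widetilde O(1+n\sqrt\delta)$ times in expectation, although the matrix has order $n$ parameters.

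## 1 Introduction

A platform that recommends restaurants, courses or hotel rooms also decides who gets a scarce resource. Prices are the classical way to make that decision. However, a Walrasian auction asks every user to evaluate every item, and it must be rerun whenever supply or demand changes.

Erginbas, Phade and Ramchandran [1] proposed a remedy. The provider shows each user a short list, posts prices that reflect the capacities, and uses collaborative filtering to learn what to show. They analyzed the special case in which the list is exactly as long as the user's demand and she takes all of it. There they obtained regret $\widetilde O(\sqrt{NM(N+M)RT})$ over $T$ rounds from noisy ratings. They named the full mechanism, in which users react to prices and choose, as their longer-term goal.

This paper asks how much welfare the full mechanism must lose in total. If users buy whatever is best for them, a binary search on every user–item pair loses $\widetilde O(NM)$. But this makes every user try every item, which is what recommendations are meant to avoid. We show that this cost can be beaten, and we determine by how much.

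**Main challenges:** The provider has two sources of information.

1. It can make a *trial* offer at a price chosen to test one valuation. This costs a constant amount of welfare.
2. It can add an extra item to a list at its market price. This is free as long as the user ignores the item. It detects only one kind of error, though, and may need $M$ rounds to find the item that the user would prefer.

Counting parameters suggests that $\widetilde O((N+M)R)$ errors must be found. At a cost of $M$ each, this is no better than $NM$. Matrix completion from random samples is also unavailable, because the changing constraints decide which pairs can be tested.

**Counting surprises:** We show that confident predictions fail much less often than the parameter count suggests. In an $n\times n$ market, predictions with posterior error probability at most $\delta$ are refuted only about $n\sqrt\delta$ times. Our policy makes trials while some relevant prediction has error probability above $\delta$, which takes about $n/\sqrt\delta$ trials in total. It leaves the remaining errors to the extra item, at a total cost of about $n\cdot n\sqrt\delta$. The choice $\delta\approx1/n$ gives $n^{3/2}$.

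**Our contributions:**

- With $s\ge1$ extra items per user and total demand at most $K$ per round, we achieve welfare regret and instability $\widetilde O\big(\sqrt{NM(K+M/s)R^3}+(N+M)R^2\big)$. Capacities are never exceeded and every offer is honored. The result extends to approximately low-rank valuations (Theorems 2 and 3).
- We prove a lower bound $\Omega(M\sqrt{N/s})$ at logarithmic rank. It matches the upper bound when $K=O(M/s)$, which includes $N=M=K=n$ with $s=1$ (Theorem 4).
- We show that the extra item, the low rank and the sequential offers are each necessary to beat $NM$ (Proposition 5).
- We prove the bound on surprises for arbitrary priors and adaptively chosen entries, through an online container lemma (Theorem 1 and Lemma 1).

**Scope:** Users are myopic and respond without noise. This is the reason a polylogarithmic dependence on $T$ is possible, and our contribution is the dependence on market size. The guarantees hold in expectation, and the policy is not computationally efficient.

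**Related work:**

- **Learning allocations with prices:** In a sequel to [1], users accept an item exactly when their valuation is at least its price [2]. For unknown low-rank features, that paper obtains regret and instability $\widetilde O(((N+M)R)^{1/4}(NMT)^{3/4})$. For unstructured fixed valuations, [3] obtains revenue regret $O(NM\log\log(LT))$, where $L$ is the market load. This extends the single-item result of [4]. Our users follow the acceptance rule of [2], but they get a choice and are served sequentially. Equilibrium learning from noisy rewards is studied in [5].

- **Low-rank bandits:** Work such as [6, 7, 8] uses matrix completion to recommend or match from noisy rewards. Its regret bounds grow polynomially in $T$, and users do not respond to prices.

- **Hints and abstentions:** Bhaskara et al. [9] show that probing two options before acting can sharply reduce regret. The trade-off between abstentions and mistakes [10, 11] parallels ours between trials and undetected errors. Online matrix prediction with full feedback is studied in [12].

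- **Proof techniques:** Our container lemma follows the idea of Kleitman and Winston [13, 14] that a short description can confine a structured set. The nearest statement about matrices that we know is the lower bound on the minrank of random graphs [15]. We also use an eluder-type argument [16], barycentric spanners [17], a sampling argument in the style of [18], and the passage from Bayesian to worst-case regret as in [19].

## 2 Problem setting

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The notation $\widetilde O$ hides a fixed polynomial in the logarithms of the problem parameters.

There are $N$ users and $M$ items. User $u$ has value $\theta^*_{ui}\in[0,1]$ for item $i$, and values add across items. The matrix $\Theta^*$ is unknown to the provider.

Round $t$ begins with the announcement of integer capacities $0\le c_{t,i}\le N$ and demands $0\le d_{t,u}\le M$. We assume $\sum_u d_{t,u}\le K$, where $1\le K\le NM$. As in [1], the feasible allocations are
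$$\mathcal X_t=\{X\in\{0,1\}^{N\times M}: X\mathbf 1\le d_t,\ X^{\mathsf T}\mathbf 1\le c_t\}.$$

### 2.1 Optimal allocations and prices

Let $X_t^*$ maximize the welfare $\langle X,\Theta^*\rangle$ over $\mathcal X_t$. At prices $\lambda\in[0,1]^M$, the best surplus of user $u$ over the whole catalog is
$$\psi_{t,u}(\lambda)=\max_{|S|\le d_{t,u}}\ \sum_{i\in S}(\theta^*_{ui}-\lambda_i).$$
Define the *equilibrium gap* of $(X,\lambda)$ by
$$\begin{aligned}G_t(X,\lambda)&=\sum_u\psi_{t,u}(\lambda)+\langle c_t,\lambda\rangle-\langle X,\Theta^*\rangle\\&=\sum_u\Big[\psi_{t,u}(\lambda)-\sum_i x_{ui}(\theta^*_{ui}-\lambda_i)\Big]+\langle c_t-X^{\mathsf T}\mathbf 1,\lambda\rangle .\end{aligned}$$
The sum in the second line is the instability defined in [2]. The last term is the price of the unsold stock. Both are nonnegative on $\mathcal X_t$, and both vanish exactly at a Walrasian equilibrium. Since $G_t(X_t^*,\lambda)\ge0$, we also have $\langle X_t^*-X,\Theta^*\rangle\le G_t(X,\lambda)$.

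### 2.2 Learning from purchases

Within a round the provider makes offers one at a time. An *offer* consists of a user, a quota $k\ge1$, and a list of items with nonnegative prices. The listed items must be in stock and must not have been shown to that user earlier in the round. The user buys at most $k$ of them, and the stock is reduced. The provider sees only which items were bought.

Over the round, the quotas of user $u$ add up to at most $d_{t,u}$, and her lists contain at most $d_{t,u}+s$ items in total. Quota is spent even if she buys nothing. A unit-demand user therefore receives one list of at most $1+s$ items. The list length used in [1] corresponds to $s=0$.

The provider also posts a common price vector $\lambda_t$ in each round. Apart from its trials, our policy offers items at these prices, up to a small adjustment that breaks ties.

### 2.3 Problem formulation

An *environment* consists of $\Theta^*$ and a rule that chooses the capacities, the demands and the users' tie-breaking as functions of the entire past. Let $X_t\in\mathcal X_t$ record the purchases in round $t$. The regret and cumulative gap of a policy $\pi$ are
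$$\mathcal R(T,\pi)=\sum_{t=1}^T\langle X_t^*-X_t,\Theta^*\rangle,\qquad \mathcal G(T,\pi)=\sum_{t=1}^T G_t(X_t,\lambda_t).$$
The gap $\mathcal G$ bounds both the regret and the cumulative instability. We prove upper bounds for $\mathcal G$ and lower bounds for $\mathcal R$.

## 3 Methodology

**Assumption 1.** A user with quota $k$ buys the listed items of nonnegative surplus (value minus price), in decreasing order of surplus, until she has $k$ of them or none is left.

**Assumption 2.** The matrix $\Theta^*$ is entrywise within $\zeta\in[0,1]$ of a matrix in
$$\mathcal L=\{\Theta\in[0,1]^{N\times M}:\operatorname{rank}\Theta\le R\}.$$

The provider knows $R\le\min(N,M)$, $\zeta$, $K$ and $T$. We first give a policy for an arbitrary finitely supported prior over environments. A minimax argument then removes the prior.

Let $s\ge1$, and set
$$H=K+M/s,\qquad \delta_0=\frac1{1024H},\qquad \Gamma=100R^2 .$$
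Fix an integer $1\le J\le\lceil\log_2(1/\delta_0)\rceil$, and put
$$\rho=\delta_0^{-1/J},\qquad \epsilon_*=\max\Big\{\zeta,\frac{\Gamma^{-J-1}}{KT}\Big\},\qquad \epsilon_j=\Gamma^{J+1-j}\epsilon_*\quad(0\le j\le J+1).$$
At any moment, let $y_{ui}$ be a posterior median of $\theta^*_{ui}$, rounded down to a multiple of $\epsilon_*$. Define
$$\beta_j(u,i)=\mathbb P\big(|\theta^*_{ui}-y_{ui}|>\epsilon_j\ \big|\ \text{history}\big).$$
Call $(u,i)$ *open* if $u$ has quota left, $i$ is in stock, and $i$ has not been shown to $u$ in this round.

---

**Algorithm 1: Recommendation and pricing in round $t$**

*Trial stage.* While some open pair $(u,i)$ has $\beta_1(u,i)>\delta_0$:

1. Choose $j\in[J]$ with $\beta_{j+1}(u,i)\le\rho\,\beta_j(u,i)$.
2. Offer $i$ alone to $u$ with quota one. Use the price $y_{ui}+\epsilon_j$ if the posterior probability of $\theta^*_{ui}>y_{ui}+\epsilon_j$ is at least $\beta_j(u,i)/2$. Otherwise use $y_{ui}-\epsilon_j$.
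3. Update the posterior.

*Market stage.*

4. Compute an equilibrium $((S_u)_u,\lambda_t)$ for the values $y$, the open pairs, and the remaining quotas and stock (Lemma 2). Items that are out of stock get price $1$.
5. Order the users by increasing or decreasing index, each with probability $1/2$. For each user, draw $s$ independent uniform items from $[M]$.
6. In that order, make one offer to each user who has quota left, using all of it. List the items $j\in S_u$ that are in stock, at prices $(\lambda_{t,j}-\epsilon_0)^+$. Also list her drawn items $i\notin S_u$ that are still open, at prices $\lambda_{t,i}+2\epsilon_0$.

---

The index in step 1 exists, since otherwise $\beta_{J+1}>\rho^J\delta_0=1$. The trial price lies in $[0,1]$, because the chosen tail has positive probability. We call the extra items in step 6 *challengers*. A user *deviates* if she buys a set other than $S_u$.

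The analysis starts from a deterministic statement. Consider a sequence of predictions $(u_k,i_k,y_k)$ with $y_k\in[0,1]$. Position $k$ is an *error* if $|\theta^*_{u_ki_k}-y_k|>\epsilon$. It is a *gross error* if this difference is at least $\Gamma\epsilon$. A *rule* reads the sequence and decides whether to flag each position, using only that position and the earlier ones. It receives no feedback about $\Theta^*$. Put
$$\Phi(\delta)=1+R^{3/2}\sqrt{NM\delta}+R^2(N+M)\delta .$$

**Lemma 1 (Online containers).** For every integer $L\ge1$, $\epsilon>0$ and $0<\delta\le1/64$, there is a family $\mathcal C$ of rules with $\log|\mathcal C|=\widetilde O(\Phi(\delta))$ and the following properties.

1. Each rule flags at most $L/64$ positions of any sequence.
2. Let $\Theta^*$ be within $\epsilon$ of $\mathcal L$, and let a sequence of length at most $L$ contain at most $\delta L$ errors. Then some rule in $\mathcal C$ flags all of its gross errors.

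The hidden factor is polynomial in $\log(2NMRL)$ and $\log(2+1/\epsilon)$.

Now let $\Theta^*$ be random and let $(\mathcal F_k)$ be a filtration. An *$(\epsilon,\delta)$-test* at step $k$ consists of two predictions, possibly equal, and an event called a *surprise*. We require the following.

- The decision to test and the two predictions are $\mathcal F_{k-1}$-measurable.
- Given $\mathcal F_{k-1}$, each prediction is an error with probability at most $\delta$.
- The surprise is $\mathcal F_k$-measurable, and it occurs only if one of the two predictions is a gross error.

**Theorem 1 (Few surprises).** Suppose that $\Theta^*$ is almost surely within $\epsilon$ of $\mathcal L$, and that $0<\delta\le1/512$. In any sequence of at most $\bar L$ adaptively chosen $(\epsilon,\delta)$-tests, the expected number of surprises is $\widetilde O(\Phi(\delta))$. The dependence on $\bar L$ and $1/\epsilon$ is polylogarithmic.

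The idea is that, among tests of similar surprise probability, a fixed rule catches only a small share of the surprises. If there were many more than $\log|\mathcal C|$ surprises, no rule in $\mathcal C$ could catch them all. This would contradict Lemma 1.

Applying Theorem 1 to the trials and to the deviations gives the regret guarantee.

**Theorem 2.** Under Assumptions 1 and 2, for every $s\ge1$ and every $J$ as above, there is a randomized policy $\pi$ such that, in every environment,
$$\mathbb E\,\mathcal G(T,\pi)\le\widetilde O\Big(H^{1/J}\big(\sqrt{NMHR^3}+(N+M)R^2\big)\Big)+4(100R^2)^{J+1}\zeta KT .$$

### 3.1 Exactly low-rank markets

For $\zeta=0$, Assumption 2 is the low-rank assumption of [1].

**Theorem 3 (Main upper bound).** If $\Theta^*\in\mathcal L$ and $s\ge1$, some policy satisfies, in every environment,
$$\mathbb E\,\mathcal R(T,\pi)\le\mathbb E\,\mathcal G(T,\pi)=\widetilde O\Big(\sqrt{NM(K+M/s)R^3}+(N+M)R^2\Big).$$
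In particular, for unit demands and lists of two items,
$$\mathbb E\,\mathcal G(T,\pi)=\widetilde O\Big(\sqrt{NM(N+M)R^3}\Big).$$

The gap measures each user's surplus against the whole catalog, although she sees only two items per round. The same bound covers all changes in supply and demand over the horizon, so prices need not be rediscovered after each change.

## 4 Lower bounds

**Theorem 4.** Let $s\ge1$, $R\ge4$, $N\ge4s$, $M\ge\max\{64s,2\sqrt{Ns}\}$ and $T\ge NM/s$. For every policy there is an environment with $\Theta^*\in\mathcal L$, $K=1$ and capacities in $\{0,1\}$ in which
$$\mathbb E\,\mathcal R(T,\pi)\ge c\,(Ns)^{-1/(R-3)}\,M\sqrt{N/s}.$$
Here $c>0$ is an absolute constant.

The middle factor is at least $1/2$ once $R\ge3+\log_2(Ns)$. For such polylogarithmic ranks and $K=O(M/s)$, Theorems 3 and 4 match up to logarithmic factors. In particular, **with $n$ unit-demand users, $n$ items and lists of two, the minimax regret is $\widetilde\Theta(n^{3/2})$** for $T\ge n^2$. For fixed $R\ge4$, the exponent of $n$ lies between $\frac32-\frac1{R-3}$ and $\frac32$.

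The hard environment hides about $\sqrt{Ns}$ users, each with one favorite item. It is adaptive: a hidden user and her favorite leave the market once an offer reveals them.

**Proposition 5.** Let demands be at most one, and let $T\ge NM$ and $M\ge4\max(s,1)$. Every policy has the following worst-case expected regret.

1. If $s=0$, it is $\Omega(NM)$, even at rank two and with constant constraints.
2. If $s\ge1$ and the rank is unrestricted, it is $\Omega(NM/s)$.
3. If $s\ge1$ and all offers of a round must be fixed before any response is seen, it is $\Omega(NM/s)$, even at rank one.

## 5 Conclusion and future directions

For users who choose optimally from their lists, one extra option and low rank together reduce the cost of learning a changing market from $n^2$ to $n^{3/2}$. Neither achieves this alone, and the exponent is optimal.

Several questions remain. We do not know a polynomial-time policy with this guarantee, the optimal dependence on $R$, or whether the term involving $K$ is needed when $K\gg M/s$. The lower bound uses adaptive departures, so constraints fixed in advance may permit nearly linear regret. Random taste shocks and forward-looking users also lie outside our model.

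## References

[1] Y. E. Erginbas, S. Phade, K. Ramchandran. Interactive recommendations for optimal allocations in markets with constraints. arXiv:2207.04143, 2022.

[2] Y. E. Erginbas, S. Phade, K. Ramchandran. Interactive learning with pricing for optimal and stable allocations in markets. AISTATS, 2023.

[3] Y. E. Erginbas, T. Courtade, K. Ramchandran, S. Phade. Online pricing for multi-user multi-item markets. NeurIPS, 2023.

[4] R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS, 2003.

[5] M. Jagadeesan, A. Wei, Y. Wang, M. I. Jordan, J. Steinhardt. Learning equilibria in matching markets from bandit feedback. NeurIPS, 2021.

[6] P. Jain, S. Pal. Online low rank matrix completion. ICLR, 2023.

[7] Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.

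[8] Z. Tang, W. Chen, K. Xu. Match made with matrix completion: efficient learning under matching interference. arXiv:2601.06982, 2026.

[9] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.

[10] L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.

[11] A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NeurIPS, 2010.

[12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.

[13] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.

[14] W. Samotij. Counting independent sets in graphs. European Journal of Combinatorics, 2015.

[15] A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. IEEE Transactions on Information Theory, 2018.

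[16] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[17] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.

[18] D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. Journal of the ACM, 1995.

[19] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.

[20] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

## A Equilibrium prices for the market stage

Let $d'$ and $c'$ be the quotas and stock left after the trials.

**Lemma 2.** There are sets $S_u$ of open items, feasible for $(d',c')$, and prices $\lambda_i\in[0,1]\cap\epsilon_*\mathbb Z$ for the items in stock, with the following properties.

1. $y_{uj}-\lambda_j\ge0$ for every $j\in S_u$.
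2. $y_{ui}-\lambda_i\le y_{uj}-\lambda_j$ for every $j\in S_u$ and open $i\notin S_u$.
3. If $|S_u|<d'_u$, then $y_{ui}-\lambda_i\le0$ for every open $i\notin S_u$.
4. Every item with a positive price is fully assigned.

*Proof.* Maximize $\sum x_{ui}y_{ui}$ over open pairs, subject to $0\le x_{ui}\le1$ and the quota and stock constraints. The constraint matrix is totally unimodular. Such a program has an integral primal optimum when the right-hand side is integral, and an integral dual optimum when the objective is integral [20, Ch. 19]. Apply this with the objective $y/\epsilon_*$ and rescale.

Let $\lambda_i\ge0$ and $v_u\ge0$ be the multipliers of the stock and quota constraints. Complementary slackness gives $y_{ui}-\lambda_i\ge v_u$ on assigned pairs and $y_{ui}-\lambda_i\le v_u$ on the other open pairs. It also gives property 4, and $v_u=0$ when $|S_u|<d'_u$. Properties 1–3 follow. Properties 1 and 4 imply $\lambda_i\le1$. ∎

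## B Proofs for the containers

### B.1 Rounding and domination

**Lemma 3.** Let $\Theta^*$ be within $\epsilon\le1$ of $\mathcal L$. There are vectors $p_u,q_i\in[-1,1]^R$ with coordinates in $\frac{\epsilon}{2R}\mathbb Z$ such that $\bar\theta_{ui}=\langle p_u,q_i\rangle$ satisfies $|\bar\theta_{ui}-\theta^*_{ui}|\le2\epsilon$.

*Proof.* Among the columns of the approximating matrix, choose a basis of the column space of maximum volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. This gives a factorization with entries in $[-1,1]$. Rounding both factors toward zero changes each inner product by at most $\epsilon$. ∎

Each of these vectors can be described with $\widetilde O(R)$ bits.

For a finite set $\mathcal S$ of seminorms on $\mathbb R^d$ and $\eta\in(0,1]$, let
$$\mathcal B(\mathcal S)=\{z\in[-1,1]^d: g(z)\le\eta\text{ for all }g\in\mathcal S\}.$$
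Say that $\mathcal S$ *$\eta$-dominates* a seminorm $f$ if $f\le2d\eta$ on $\mathcal B(\mathcal S)$. Enlarging $\mathcal S$ preserves domination.

**Lemma 4.** Let $f_1,\dots,f_k$ be seminorms on $\mathbb R^d$ bounded by $d\|\cdot\|_\infty$. If none is $\eta$-dominated by its predecessors, then $k\le d\log_2(d/\eta)$.

*Proof.* Let $\mathcal B$ be the symmetric convex body defined by the predecessors of $f_j$. Choose $z\in\mathcal B$ with $f_j(z)>2d\eta$. Choose a linear functional $h$ with $|h|\le f_j$ and $h(z)=f_j(z)$. Let $A$ be the $(d-1)$-volume of $\mathcal B\cap\{h=0\}$, divided by $\|h\|_2$.

By Brunn's theorem, the central section is the largest parallel section. Hence $\mathcal B\cap\{|h|\le\eta\}$ has volume at most $2\eta A$. The body $\mathcal B$ contains the double cone over the central section with apexes $\pm z$. This cone has volume $2h(z)A/d>4\eta A$.

Adding $f_j$ therefore at least halves the volume. The volume starts at $2^d$, and the body always contains $[-\eta/d,\eta/d]^d$. ∎

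### B.2 Proof of Lemma 1

We may assume $\Gamma\epsilon\le1$, since otherwise there are no gross errors. We specify each rule by an advice string of $\widetilde O(\Phi(\delta))$ bits, and we forbid it to exceed $L/64$ flags. It remains to find suitable advice for a given matrix and sequence.

Take $\bar\Theta$, $p_u$ and $q_i$ from Lemma 3. Set
$$\kappa=\lceil(R+1)\log_2((R+1)/\epsilon)\rceil,\qquad \alpha=\frac1{64(1+\log_2L)} .$$

**Step 1: Dense errors.** Suppose $\delta>\alpha^2/(128\kappa)$. The advice is $\bar\Theta$, which takes $\widetilde O(R(N+M))=\widetilde O(R^2(N+M)\delta)$ bits. Flag $k$ when $|\bar\theta_{u_ki_k}-y_k|>3\epsilon$. This flags every gross error, and it flags only errors. From now on assume $\delta\le\alpha^2/(128\kappa)$.

**Step 2: Removing repetitions.** Round each $y_k$ down to a multiple of $\epsilon$. Call the resulting triple $(u,i,y)$ the *key* of the position. A key is

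- *right* if $|\bar\theta_{ui}-y|\le4\epsilon$, and *wrong* otherwise;
- *far* if $|\bar\theta_{ui}-y|>80R^2\epsilon$.

Every wrong position is an error, and every gross error is far. Each pair $(u,i)$ has at most nine right keys.

Call the $2^a$-th occurrence of a key an *$a$-leader*, for $0\le a\le\log_2L$. The $a$-leaders have distinct keys. There are at most $\ell=L/2^a$ of them, and at most $\delta\ell$ are wrong.

Suppose that for each $a$ we have a rule on the $a$-leaders that flags all far positions and uses at most $\alpha\ell$ flags. Flag an original position when the latest leader with its key, possibly the position itself, is flagged. An $a$-leader accounts for at most $2^a$ positions. The total is thus at most $(1+\log_2L)\alpha L=L/64$.

It therefore suffices to treat a sequence with distinct keys, of length at most $\ell$, with at most $\delta\ell$ wrong positions. If
$$\ell\le 4N\kappa/\alpha+R^{3/2}\sqrt{NM/\delta},\tag{1}$$
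the advice simply lists the wrong positions. This takes $\widetilde O(\Phi(\delta))$ bits and at most $\delta\ell\le\alpha\ell$ flags. Assume from now on that (1) fails.

**Step 3: Blocks.** Split each user's positions into consecutive *blocks* of length $\lceil\ell/N\rceil\le2\ell/N$. Her last block may be shorter. There are at most $2N$ blocks. Put
$$\mu=\frac{\alpha\ell}{8N\kappa}\ge\frac12,\qquad m=\lceil\mu\rceil\le2\mu .$$
Let $\tau$ be the point of the nonempty interval $[64\delta\kappa/\alpha^2,\,1/2]$ nearest to $\sqrt{\delta N/M}$.

A block is *heavy* if it has more than $\tau\mu$ wrong positions, and *light* otherwise. The number of heavy blocks is at most
$$\frac{\delta\ell}{\tau\mu}=\frac{8\delta N\kappa}{\tau\alpha}.\tag{2}$$
Together they contain at most $16\delta\kappa\ell/(\tau\alpha)\le\alpha\ell/4$ positions.

**Step 4: Anchors.** Attach the seminorm $z\mapsto|\langle p_{u_k},z\rangle|$ on $\mathbb R^R$ to position $k$. Let $F$ be a set of blocks. A right position is *covered* by $F$ if its seminorm is $4\epsilon$-dominated by those of the earlier right positions that have the same item and lie in blocks of $F$.

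*Claim.* There is a set $F$ of $O(M\kappa\log(2N)/\mu)$ light blocks such that every other light block has fewer than $\mu/2$ uncovered right positions.

Start with $F=\emptyset$. Let $U$ be the set of light blocks outside $F$ that violate the conclusion, and put $\sigma=144M\kappa/\mu$. If $|U|\le\sigma$, add all of $U$ to $F$. Otherwise sample each block of $U$ independently with probability $\sigma/|U|$.

Fix an item $i$. List the blocks of $U$ that have a right position with item $i$, in the order of their first such position. Call a listed block *new* if its seminorm is not $4\epsilon$-dominated by those of the sampled blocks before it.

By Lemma 4, at most $\kappa$ blocks are both new and sampled. Whether a block is new is independent of whether it is sampled. So the expected number of new blocks is at most $\kappa|U|/\sigma$.

In a block that is not new, the sample covers all right positions with item $i$. Any block has at most nine such positions. Summing over items, the expected number of blocks of $U$ left with at least $\mu/2$ uncovered right positions is at most
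$$\frac2\mu\cdot\frac{9M\kappa|U|}{\sigma}=\frac{|U|}8 .$$
By Markov's inequality, some sample has at most $2\sigma$ blocks and leaves at most $|U|/2$ violators. Add it to $F$ and repeat. After at most $2+\log_2N$ repetitions no violator remains. This proves the claim. We call the blocks of $F$ *anchors*.

**Step 5: The rule.** The advice identifies the heavy blocks and the anchors. For each anchor it also gives its user's vector $p_u$ and its wrong positions. The rule flags all positions of heavy blocks and all wrong positions of anchors.

At a position $k$ of any other block, the rule computes
$$\mathcal Q_k=\{q\in[-1,1]^R:\ |\langle p_{u_j},q\rangle-y_j|\le4\epsilon\text{ for all right anchor positions }j<k\text{ with }i_j=i_k\}.$$
This set contains $q_{i_k}$. The rule then forms the seminorm
$$f_k(p,a)=\max_{q\in\mathcal Q_k}|\langle p,q\rangle-a\,y_k|\qquad\text{on }\mathbb R^{R+1}.$$
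Both objects depend only on the advice and the sequence so far. If incorrect advice makes $\mathcal Q_k$ empty, set $f_k=0$.

For each such block the rule keeps $m$ sets of seminorms, initially empty, which we call *layers*. If some layer does not $20R\epsilon$-dominate $f_k$, the rule adds $f_k$ to the first such layer and flags $k$. Otherwise it does not flag $k$.

By Lemma 4, each layer has at most $\kappa$ members. The total number of flags is at most
$$\frac{\alpha\ell}4+\delta\ell+2Nm\kappa\le\frac{\alpha\ell}4+\frac{\alpha\ell}4+\frac{\alpha\ell}2=\alpha\ell .$$

**Step 6: Every far position is flagged.** Only a light block outside $F$ needs an argument. Let $u$ be its user.

Consider a covered right position $j$ of the block, and let $q\in\mathcal Q_j$. The vector $(q-q_{i_j})/2$ lies in $[-1,1]^R$, and each anchor seminorm used in $\mathcal Q_j$ is at most $4\epsilon$ on it. Domination gives $|\langle p_u,q-q_{i_j}\rangle|\le16R\epsilon$. Since $j$ is right,
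$$f_j(p_u,1)\le16R\epsilon+4\epsilon\le20R\epsilon.\tag{3}$$

The block has fewer than $\tau\mu+\mu/2\le m$ positions that are wrong or uncovered. At every moment, therefore, some layer contains only positions that satisfy (3). The point $(p_u,1)$ lies in the body $\mathcal B$ of that layer. If $k$ is not flagged, this layer dominates $f_k$. Hence
$$|\bar\theta_{ui_k}-y_k|\le f_k(p_u,1)\le2(R+1)\cdot20R\epsilon\le80R^2\epsilon,$$
so $k$ is not far.

**Step 7: Length of the advice.**

- By (2), the heavy blocks take $\widetilde O(R\delta N/\tau)$ bits.
- The wrong positions of anchors take $\widetilde O(\tau\mu|F|)=\widetilde O(RM\tau)$ bits.
- The anchors and their vectors take $\widetilde O(R|F|)=\widetilde O(R^3NM/\ell)$ bits.

By the choice of $\tau$, the first two terms add up to $\widetilde O(R\sqrt{NM\delta}+RN\delta+R^2M\delta)$. Since (1) fails, the third is $\widetilde O(R^{3/2}\sqrt{NM\delta})$. Concatenating the advice over all values of $a$ costs one more logarithmic factor. ∎

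## C Proof of Theorem 1

Let $Z_k$ indicate a surprise at step $k$, and let $w_k=\mathbb E[Z_k\mid\mathcal F_{k-1}]$. For any predictable selection of tests, the processes
$$\exp\Big(\sum Z_k-2\sum w_k\Big)\qquad\text{and}\qquad\exp\Big(\tfrac12\sum w_k-\sum Z_k\Big)\tag{4}$$
are supermartingales. This follows from $e-1\le2$ and $1-1/e\ge1/2$.

Tests with $w_k\le1/\bar L$ contribute at most one expected surprise in total. Divide the others into $O(\log(2\bar L))$ classes of the form $w_k\in(v/2,v]$, where $v\le1$ is a power of two.

Choose $W=\widetilde O(\Phi(\delta))$ so that $W\ge16\log(8|\mathcal C|)$ for the families of Lemma 1 with error rate $8\delta$ and any length up to $2\bar L$. Fix a class and put $L=\lceil W/v\rceil$, so that $W\le Lv\le2W$. If $L>\bar L$, the class contributes at most $2W$. Assume $L\le\bar L$.

We claim that, given the past at any stopping time, the probability that $L$ more tests of this class occur is at most $1/2$. Consider the next $L$ tests of the class, or all remaining ones if there are fewer. They form a sequence of at most $2L$ predictions. Let $\mathcal C$ be the family for length $2L$ and error rate $8\delta$. Each of the following events has conditional probability at most $1/8$.

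1. *The sequence has more than $16\delta L$ errors.* Its expected number of errors is at most $2\delta L$, so Markov's inequality applies.
2. *For some rule in $\mathcal C$, at least $Lv/8$ surprises occur at tests with a flagged prediction.* For a fixed rule, these tests are predictable and number at most $L/32$. By (4), the probability for that rule is at most $e^{Lv/16-Lv/8}\le e^{-W/16}$. Take a union bound over $\mathcal C$.
3. *All $L$ tests occur and give fewer than $Lv/8$ surprises.* On this event $\sum w_k\ge Lv/2$. By (4), its probability is at most $e^{-Lv/8}$.

Suppose all $L$ tests occur and the first event fails. By Lemma 1, some rule flags a prediction in every test that gives a surprise. Then the second or third event must hold. This proves the claim.

Applying the claim repeatedly shows that the class has at most $2L$ tests in expectation. It therefore gives at most $2Lv\le4W$ expected surprises. Summing over the classes completes the proof. ∎

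## D Proofs for the regret bounds

Fix a finitely supported prior and run Algorithm 1. In round $t$, let $n_t$ be the number of trials and let $D_t$ be the event that some user deviates. Write $\lambda=\lambda_t$.

Let $\psi'_u$ be the best true surplus of user $u$ at prices $\lambda$, over sets of at most $d'_u$ items that are open when the market stage begins. Define
$$G'_t=\sum_u\psi'_u+\langle c',\lambda\rangle-(\text{welfare of the market stage}).$$
By Lemma 2, $\langle c',\lambda\rangle=\sum_u\sum_{j\in S_u}\lambda_j\le K$. Hence $G'_t\le2K$ always.

### D.1 The trial stage

**Lemma 5.** $G_t(X_t,\lambda_t)\le2n_t+G'_t$.

*Proof.* Take a set that attains $\psi_{t,u}(\lambda)$. Delete the items that $u$ saw in trials, and then delete more items until at most $d'_u$ remain. The number of deletions is at most her number of trials, and each loses at most $1$.

Next delete the items that are out of stock. Their price is $1$, so this loses nothing. The remaining set is admissible for $\psi'_u$. Thus $\sum_u\psi_{t,u}(\lambda)\le n_t+\sum_u\psi'_u$.

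Finally, $\langle c_t-c',\lambda\rangle\le n_t$, and the welfare of the trials is nonnegative. ∎

**Lemma 6.** $\mathbb E\sum_tn_t=\widetilde O\big(H+\sqrt{\rho NMHR^3}+\rho(N+M)R^2\big)$.

*Proof.* Call a trial a surprise if the user buys at $y_{ui}+\epsilon_j$ or refuses at $y_{ui}-\epsilon_j$. A surprise implies $|\theta^*_{ui}-y_{ui}|\ge\epsilon_j=\Gamma\epsilon_{j+1}$. Its conditional probability $w$ satisfies
$$w\ge\beta_j/2>\delta_0/2,\qquad\beta_{j+1}\le2\rho w .$$

Group the trials by $j$ and by the dyadic interval $(v/2,v]$ that contains $w$. There are polylogarithmically many groups and at most $KT$ trials.

If $2\rho v\le1/512$, the trials in the group are $(\epsilon_{j+1},2\rho v)$-tests. By Theorem 1, their expected number is at most $(2/v)\,\widetilde O(\Phi(2\rho v))$. Since $1/v=O(H)$, this is within the stated bound.

Every remaining trial has $w>1/(2048\rho)$. It thus suffices to show that the expected number of surprises in all trials is $\widetilde O(R(N+M))$.

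Let $\bar\Theta$ be the rounding from Lemma 3 at precision $\epsilon_*$, chosen as a function of $\Theta^*$. Its entropy is $\widetilde O(R(N+M))$. A purchase at $y_{ui}+\epsilon_j$ implies the event
$$E=\{\bar\theta_{ui}\ge y_{ui}+\epsilon_j-2\epsilon_*\}.$$
On $E$ we have $\theta^*_{ui}>y_{ui}+\epsilon_*$, which exceeds the posterior median. So $E$ has posterior probability at most $1/2$. The case of a refusal is symmetric.

Conditioning on a surprise therefore changes the law of $\bar\Theta$ by at least $\log2$ in relative entropy. The conditional mutual information between the response and $\bar\Theta$ is then at least $w\log2$. By the chain rule, $(\log2)\,\mathbb E\sum w$ is at most the entropy of $\bar\Theta$. ∎

### D.2 The market stage

**Lemma 7.** $\mathbb E\,G'_t\le16H\,\mathbb P(D_t)+4K\epsilon_0$.

*Proof.* Condition on the environment and on the history before step 5. Let $r$ be the conditional probability of $D_t$. If some assigned item has $\theta^*_{uj}-\lambda_j<-\epsilon_0$, then $r=1$ and $G'_t\le2K$ suffices. Assume that there is no such item.

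For a user with quota left, define
$$a_u=\begin{cases}\min_{j\in S_u}(\theta^*_{uj}-\lambda_j)&\text{if }|S_u|=d'_u,\\0&\text{otherwise.}\end{cases}$$
Then $a_u\ge-\epsilon_0$. Call an open pair $(u,i)$ with $i\notin S_u$ *tempting* if $\theta^*_{ui}-\lambda_i>a_u+3\epsilon_0$. Let $b$ be the number of tempting pairs.

*The gap when nobody deviates.* Let $S_u^*$ attain $\psi'_u$. Pad $S_u^*\setminus S_u$ and $S_u\setminus S_u^*$ with empty slots of surplus zero, until each has size $d'_u-|S_u\cap S_u^*|$. Pair the elements of the two padded sets.

At prices $\lambda$, each element of the second set has surplus at least $a_u-\epsilon_0$. Each element of the first set that is not tempting has surplus at most $a_u+3\epsilon_0$. Any two surpluses differ by at most $2$. Hence, when nobody deviates, $G'_t\le2\min(K,b)+4K\epsilon_0$.

*The probability of a deviation.* A tempting challenger has offered surplus above $a_u+\epsilon_0\ge0$. If $S_u$ fills the quota, this also exceeds the offered surplus of the worst assigned item. So a user who is shown a tempting challenger deviates.

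Suppose nobody has deviated before the turn of $u$. Then item $i$ is in stock if it has an unassigned unit or is assigned to a later user. For each tempting pair, this holds in at least one of the two orders. One of the orders therefore works for at least $b/2$ tempting pairs. The draws are independent, so
$$r\ge\tfrac12\big(1-e^{-sb/(2M)}\big)\ge\tfrac14\min\{1,sb/(2M)\}.$$
It follows that $\min(K,b)\le4(K+2M/s)r$. The conditional expectation of $G'_t$ is at most
$$2Kr+8(K+2M/s)r+4K\epsilon_0\le16Hr+4K\epsilon_0.\qquad∎$$

**Lemma 8.** $\sum_t\mathbb P(D_t)=\widetilde O(\Phi(2\delta_0))$.

*Proof.* Condition on the provider's history and on its draws in step 5. The draws do not change the posterior, and they determine every list up to the first deviation. If $u$ is the first user to deviate, one of the following events occurs.

- (a) She buys a challenger $i$ but not an assigned item $j$.
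- (b) She buys no challenger and declines an assigned item $j$.
- (c) She buys a challenger $i$ and all of $S_u$.

Suppose the predictions $y$ for the named items are off by less than $\epsilon_0$. By Lemma 2, the offered surplus of $j$ is then nonnegative and exceeds $y_{uj}-\lambda_j-\epsilon_0$. The offered surplus of $i$ is below $y_{ui}-\lambda_i-\epsilon_0$. This rules out (b), and properties 2 and 3 of Lemma 2 rule out (a) and (c). Each event thus implies that one of at most two named predictions is off by at least $\epsilon_0=\Gamma\epsilon_1$.

Enumerate these events, for all choices of $u$, $i$ and $j$, following the order of the users. Refine the filtration by revealing them one at a time. Until one occurs, the only new information is that none has occurred.

Count an event as a test if no earlier event in the list has occurred, and the posterior probability of this at the start of the stage is at least $1/2$. All open pairs had $\beta_1\le\delta_0$ at that moment. The conditioning at most doubles this probability. So the counted events are $(\epsilon_1,2\delta_0)$-tests.

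If every event in the list meets the probability condition, then any deviation gives a counted surprise. Otherwise a counted surprise occurs with probability above $1/2$. In both cases the probability of a counted surprise is at least half the conditional probability of $D_t$. There are at most $TN(M+1)^2$ tests, so Theorem 1 gives the result. ∎

### D.3 Proofs of Theorems 2 and 3

By Lemmas 5–8, under any finitely supported prior,
$$\mathbb E\,\mathcal G\le\widetilde O\Big(H+\sqrt{\rho NMHR^3}+\rho(N+M)R^2+H\Phi(2\delta_0)\Big)+4KT\epsilon_0 .$$
We have $\rho\le1024H^{1/J}$, $H\le2NM$ and $KT\epsilon_0\le1+\Gamma^{J+1}\zeta KT$. Also, $\log(1/\epsilon_*)$ is polylogarithmic. The right side is therefore at most a number $B$ of the form stated in Theorem 2, and $B$ does not depend on the prior.

To remove the prior, note that all prices in Algorithm 1 come from a fixed finite set. Let $\Pi$ be the set of deterministic policies that use these prices. There are finitely many histories, so $\Pi$ is finite, and Algorithm 1 is a mixture of its members.

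Each environment defines a vector $(\mathcal G(T,\pi))_{\pi\in\Pi}$. We have shown that every finite convex combination of these vectors has a coordinate that is at most $B$. Their convex hull is thus disjoint from the open orthant $\{x:x_\pi>B\text{ for all }\pi\}$. A separating hyperplane has nonnegative coefficients. Normalizing them gives a distribution on $\Pi$ whose expected gap is at most $B$ in every environment. This proves Theorem 2.

For Theorem 3, take $\zeta=0$ and $J=\lceil\log_2(1/\delta_0)\rceil$, so that $H^{1/J}\le2$. With unit demands and $s=1$ we have $H\le N+M$. Since $(N+M)R\le2NM$, the term $(N+M)R^2$ is at most $\sqrt{2NM(N+M)R^3}$. ∎

## E Proofs for the lower bounds

Each proof uses a random environment, so we may fix the provider's randomness. For $s\ge1$, a unit-demand user sees at most $2s$ items per round.

### E.1 Proof of Theorem 4

**Valuations.** Let
$$M'=M-1,\qquad W=\lfloor\sqrt{Ns}/2\rfloor,\qquad P=\lfloor M'/(16s)\rfloor,\qquad\gamma=W^{-2/(R-3)}.$$
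The assumptions give $1\le W\le\min(N,M')/2$ and $P\ge2$. By a volume bound, the unit ball of $\mathbb R^{R-3}$ contains points $z_1,\dots,z_W$ with pairwise squared distances at least $\gamma$.

One item is *safe* and is worth $\frac12+\frac\gamma{16}$ to everyone. The other $M'$ items are *risky* and have default value $\frac12$. Choose distinct users $a_1,\dots,a_W$ and distinct risky items $b_1,\dots,b_W$ uniformly at random. Call them *special*, and set
$$\theta^*_{a_lb_{l'}}=\tfrac12+\tfrac18\big(\gamma-\|z_l-z_{l'}\|^2\big).$$
All other entries keep their default values.

The default matrix has rank one. Expanding the square shows that the perturbation has rank at most $R-1$. All entries lie in $[0,1]$, so $\Theta^*\in\mathcal L$. User $a_l$ values $b_l$ at $\frac12+\frac\gamma8$, and she values every other special item at most $\frac12$.

**Constraints.** The market makes $P$ passes through the users, with one user active per round. Every item that has not left has capacity one. A round is empty if its user has left.

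The *options* in a round are the listed items and buying nothing. Rank them by their surplus under the default values. Break ties by a fixed order in which buying nothing comes last. Users break their own ties by the same order. Call the round *costly* if the top option is a risky item. After $WP$ costly rounds, or after the last pass, all further rounds are empty.

When a special user $a_l$ is active, the *leading run* is the maximal initial segment of the ranking that consists of special items. Pair $l$ is *exposed* if $b_l$ is listed or the leading run is nonempty. Every pair whose item lies in that run is also exposed. The user and the item of an exposed pair leave after the round.

**Removing one pair.** A user who is not special takes the top option. User $a_l$ takes the best among the leading run, the first option after it, and $b_l$ if it is listed. Indeed, every other option has true surplus at most its default surplus, so it loses to the first option after the run.

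Let $\omega$ be the environment, and let $\omega_{-l}$ be the environment in which pair $l$ is not special. Consider a round of $\omega$ that does not expose $l$. By the preceding description, the purchase and the set of exposed pairs are the same in $\omega_{-l}$. The two histories therefore agree up to and including the offer that exposes $l$.

Given $\omega_{-l}$, the variables $a_l$ and $b_l$ are independent and uniform on at least $N/2$ users and $M'/2$ items. All of these statements remain true when other pairs have already been removed.

**Probability of exposure.** If $l$ is exposed in $\omega$, then one of the following happens in the history of $\omega_{-l}$.

1. Item $b_l$ is listed to $a_l$.
2. User $a_l$ is active in a costly round whose top option is special.
3. In a costly round of a special user, $b_l$ is the first option after the leading run.

Each user sees at most $2sP$ items. The first event therefore has probability at most $4sP/M'\le1/4$.

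For the second event, fix $l'\ne l$. In $\omega_{-l}$, every costly round with top option $b_{l'}$ occurs no later than the exposure of $l'$. The same offer therefore occurs in $\omega_{-l,-l'}$. That history has at most $WP$ costly rounds, so the expected number with top option $b_{l'}$ is at most $2WP/M'$. Summing over $l'$ and averaging over $a_l$ bounds the probability of the second event by $4W^2P/(NM')$.

In the same way, user $a_{l'}$ is active in at most $2WP/N$ costly rounds of $\omega_{-l}$ in expectation. Each such round has one first option after the leading run. So the third event also has probability at most $4W^2P/(NM')$.

Since $8W^2P/(NM')\le1/8$, each pair is exposed with probability at most $1/2$.

**Regret.** Let $U\le W$ be the number of pairs that are never exposed.

Suppose that $WP$ costly rounds occur. At most $W$ of them expose a pair. In each of the others the user buys an item of value $\frac12$ while the safe item is available. The regret is then at least $\frac\gamma{16}W(P-1)\ge\frac\gamma{32}PU$.

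Otherwise all $P$ passes are completed. For each unexposed pair, user $a_l$ loses at least $\gamma/16$ in every pass. The regret is then at least $\frac\gamma{16}PU$.

Since $\mathbb EU\ge W/2$, we conclude that
$$\mathbb E\,\mathcal R\ge\frac{\gamma PW}{64}\ge c\,(Ns)^{-1/(R-3)}M\sqrt{N/s}.\qquad∎$$

### E.2 Proof of Proposition 5

1. All users are always active and all capacities equal $N$. One item is worth $1/2$ to everyone. All other entries are zero, except for one uniformly random pair of value $1$. The rank is at most two.

   Until that pair is offered, the history is the same as if it were absent. Consider the first $\lfloor N(M-1)/2\rfloor$ distinct zero-valued pairs offered in that history, or all of them if there are fewer. With probability at least $1/2$, the valuable pair is not among them. In that case there are two possibilities. Either $\lfloor N(M-1)/2\rfloor$ worthless offers are made, each losing at least $1/2$, or the valuable pair is never offered and every round loses at least $1/2$.

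2. Form $\lfloor M/(4s)\rfloor$ groups of $4s$ items. Independently for each user and group, one uniformly random item has value $1$ and the rest have value $0$. Present each combination of a user and a group alone for one round. The list contains the valuable item with probability at most $1/2$. Each of the $N\lfloor M/(4s)\rfloor$ rounds thus loses at least $1/2$ in expectation.

3. Use the same groups, but give all users the same valuable item in each group. The rank is then one. Present each group for one round, with all users active and capacity $N$ for each of its items. Every list is fixed before any response, so it contains the valuable item with probability at most $1/2$. Each of the $\lfloor M/(4s)\rfloor$ rounds loses at least $N/2$ in expectation. ∎
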